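\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DS}{\mathcal{D}_{\mathcal S}}
\newcommand{\DF}{\mathcal{D}_{\mathcal F}}
\newcommand{\Sys}{\mathcal{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\ph}{\mathsf{ph}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}}

\title{The Skorokhod Distance between Real-Valued Polyhedral Traces\\
with Three Parameters Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

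\begin{document}
\maketitle

\begin{abstract}
The \emph{Skorokhod distance} compares two traces after distorting their domain.
It charges for the size of the distortion and for the mismatch of values that remains.
Majumdar and Prabhu computed it in polynomial time for piecewise linear traces whose only
parameter is time.
A spatially distributed system produces traces on a cube $[0,1]^d$, with one time and $d-1$ space
parameters. We take the distortions to be all orientation-preserving homeomorphisms of the cube.
For $d=2$, known results imply that the distance can be computed to any precision.

We prove that this is impossible for $d=3$, already for \emph{real-valued} piecewise linear
traces, with distortions measured in the $L_1$, $L_2$ or $L_\infty$ norm.
There are a fixed trace $y$ and a constant $c>1$ such that no algorithm approximates the distance
to $y$ within the factor $c$.
For $d\ge 4$, no constant factor can be achieved.
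The proof for $d=3$ encodes Diophantine equations in the curve along which two surfaces meet.
It also shows that the Fr\'echet distance between piecewise linear maps from $[0,1]^3$ to
Euclidean $\R^3$ is uncomputable.
\end{abstract}

\section{Introduction}

A test of whether a system conforms to its model should tolerate small errors in what is observed,
and also small errors in when it is observed.
The Skorokhod distance between traces $x$ and $y$ does both. It is the infimum, over
all \emph{retimings} $r$ of the domain, of
\[
\max\Big(\sup_u \|r(u)-u\|,\ \sup_u \|x(u)-y(r(u))\|\Big).
\]
Majumdar and Prabhu~\cite{MP14} showed that, although there are infinitely many retimings,
this infimum can be computed in polynomial time for polygonal traces on a time interval.
Their algorithm was then applied to conformance testing~\cite{DMP15}.

Many systems are observed over a region of space as well as over time.
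The temperature of a plate, a concentration in a thin layer of fluid, and a grey-level video are all
real functions of one time and two space parameters.
For such traces one should also tolerate errors in where a value is observed.
The formula above does so if $r$ ranges over the homeomorphisms of the parameter cube.
We ask whether the distance can still be computed, with any running time at all.

\head{Our Contributions.}
We show that it cannot. The following results are for piecewise linear traces with rational data on
$[0,1]^d$, with all orientation-preserving homeomorphisms allowed as retimings, and with the $L_1$,
$L_2$ or $L_\infty$ norm on the cube.
\begin{enumerate}
\item For $d=3$, there are a fixed real-valued trace $y$ and rationals $\delta_0<\delta_1$ such that no
algorithm distinguishes real-valued traces at distance at most $\delta_0$ from $y$ from those at
distance at least $\delta_1$ (Theorem~\ref{thm:main}). This is our main result.
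\item For $d=3$, the distance remains uncomputable for real-valued traces with any prescribed positive
bound on their slope (Corollary~\ref{cor:lip}). The Fr\'echet distance is uncomputable for
values in $\R^2$ under $L_1$ or $L_\infty$, and for values in $\R^3$ under $L_2$ (Corollary~\ref{cor:fre}).
\item For $d\ge4$, the distance between real-valued traces cannot be approximated within any constant
factor (Theorem~\ref{thm:four}). This case is much easier.
\end{enumerate}
Together with known results, these show that the Skorokhod distance between real-valued
traces is computable if and only if $d\le2$.

The usual source of undecidability in topology is the word problem for fundamental groups. It works
for $d\geq4$, but the word problem is solvable for $3$-manifolds.
We instead let each trace describe a surface, and force the two surfaces to meet along an arc
after any good retiming.
The arc runs through a maze on each surface. Each maze has doors, which open when
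the arc is at the right place in the other maze. This imposes linear equations on winding numbers.
The arc also cannot cross itself, and on a torus this imposes the equation $\det M=1$ on a matrix of
winding numbers. The two kinds of equation together express Hilbert's tenth problem.

A further idea is needed to make do with a single real value.
In our traces, the value mismatch can test that the number of a key is at least the number of a door,
but not that the two are equal. We test the opposite inequality with the \emph{timing} component of the
Skorokhod distance, by stretching the doors and keys of one maze into the future and those of the
other into the past.

\head{Related Work.}
Skorokhod metrics with several parameters, defined by a group of homeomorphisms of the domain,
go back to Straf~\cite{Str72}. We use the whole orientation-preserving group. Our results do not cover
the smaller group of coordinatewise retimings that is common in probability.

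The algorithm of~\cite{MP14} reduces the Skorokhod distance to the Fr\'echet distance between
curves~\cite{AG95}. In topological data analysis, the Fr\'echet distance between functions is called
the natural pseudo-distance~\cite{DF04}.
For two parameters, Godau~\cite{God98} proved it NP-hard, and Alt and Buchin~\cite{AB10} proved it
upper semicomputable. The closest work to ours is that of Nayyeri and Xu~\cite{NX16,NX18}, who gave
approximation and decision algorithms for piecewise linear surfaces, and of Neumann~\cite{Neu17},
who proved computability for maps from the square to any computable metric space.
We show that computability does not extend to a third parameter, even for graphs of real functions.

Basic problems of three-dimensional topology are decidable, for example homeomorphism of
closed oriented $3$-manifolds~\cite{Kup19} and embeddability in the $3$-sphere~\cite{MSTW18}.
Hilbert's tenth problem has been used for undecidability in higher-dimensional topology,
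for example in~\cite{CKMVW14}.
Our argument for $d\ge4$ is a use of the word problem of the classical kind; compare~\cite{NW96}.
Doors opened by pressure plates are a familiar device in hardness proofs for games~\cite{Vig14}.

\head{Outline of the Paper.}
Section~\ref{sec:setting} defines the distances and lists the topological facts we use.
Section~\ref{sec:maze} reduces Diophantine equations to a game on two mazes, and
Section~\ref{sec:trace} encodes the game in two real-valued traces.
Section~\ref{sec:final} derives the theorems, and Section~\ref{sec:conc} discusses what remains open.

\section{Skorokhod Distances between Traces with Several Parameters}
\label{sec:setting}

Let $\Omega\subset\R^d$ be an axis-parallel cube, with the $L_1$, $L_2$ or $L_\infty$ norm.
The first coordinate $u_1$ of a point $u\in\Omega$ is its \emph{time}.
A \emph{trace} is a continuous map $x:\Omega\to\R^n$.
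It is \emph{polyhedral} if it is affine on each simplex of a finite triangulation of $\Omega$, and the
vertices and their values are rational.
A \emph{retiming} is an orientation-preserving homeomorphism of $\Omega$.
For $d=1$ these are the polygonal traces and the retimings of~\cite{MP14}.

\begin{definition}[Skorokhod and Fr\'echet Distances]
For traces $x,y$ on $\Omega$, and with $r$ ranging over the retimings, let
\[
\DS(x,y)=\inf_r\max\big(\|r-\id\|_{\sup},\ \|x-y\circ r\|_{\sup}\big),
\qquad
\DF(x,y)=\inf_r\|x-y\circ r\|_{\sup}.
\]
\end{definition}

A distance $\mathcal D$ is \emph{computable} if some algorithm, given polyhedral traces $x,y$ and a
positive rational error bound, outputs $\mathcal D(x,y)$ to within that error.
It is \emph{approximable within the factor $c$} if some algorithm outputs a rational between
$\mathcal D(x,y)$ and $c\cdot\mathcal D(x,y)$.
Scaling the cube and the values by the same factor scales $\DS$ by that factor, so the size of $\Omega$
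does not matter.

\begin{proposition}[\cite{MP14,Neu17}]
\label{prop:low}
For $d\le2$, the distance $\DS$ between real-valued traces is computable.
\end{proposition}
\begin{proof}
The case $d=1$ is in~\cite{MP14}. As observed there, $\DS(x,y)$ is the Fr\'echet distance between
$u\mapsto(x(u),u)$ and $u\mapsto(y(u),u)$ for the norm $\max(|\cdot|,\|\cdot\|)$.
For maps from $[0,1]^2$ to a computable metric space, this distance is computable
by~\cite[Theorem~17]{Neu17}.
\end{proof}

\head{Topological Facts.}
We write PL for piecewise linear. All surfaces and arcs are PL. An arc in a surface is \emph{proper} if
it meets the boundary exactly in its ends.
A subcomplex is \emph{full} if it contains every simplex whose vertices it contains.
We use the following standard facts.
\begin{enumerate}
\item[(T1)] Every homeomorphism of a $3$-dimensional cube is a uniform limit of PL
homeomorphisms~\cite{Moi52,Bin54}.
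\item[(T2)] Any two parametrized simple arcs in the interior of a connected surface are related by an
isotopy of the surface that has compact support and fixes the boundary.
So are any two simple proper arcs that are homotopic with fixed ends~\cite{Eps66}.
\item[(T3)] Let $C$ be a collapsible full subcomplex in the interior of a triangulated cube, and let
$0<\theta<1$. The points whose barycentric coordinates at the vertices of $C$ sum to at least $\theta$
form a PL ball with $C$ in its interior.
A compact set in the interior of a PL ball can be moved into any nonempty open subset of the ball by a PL
homeomorphism with compact support in the interior~\cite[Chapter~3]{RS72}.
\item[(T4)] A compact polyhedron in a rectangle that separates two opposite sides contains a
simple arc joining the other two sides.
\end{enumerate}

\head{Interpolating Step Functions.}
It is easier to design discontinuous functions than polyhedral traces.
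A \emph{step function} is a bounded function $\xi:\Omega\to\Z$ for which every set $\{\xi\ge k\}$ is a
compact polyhedron. A triangulation is \emph{adapted} to $\xi$ if these sets are full subcomplexes.
Barycentric subdivision gives arbitrarily fine adapted triangulations.
The \emph{interpolant} $\hat\xi$ agrees with $\xi$ at the vertices and is affine on each simplex.
By fullness, $\xi(u)$ is the least value of $\xi$ at a vertex of the smallest simplex containing $u$.
In particular $\xi\le\hat\xi$, and $\xi$ is constant on open simplices.
The next lemma shows that a small retiming compensates for the interpolation.

\begin{lemma}[Sharpening]
\label{lem:sharp}
Let $\xi,\xi'$ be step functions, each with an adapted triangulation, and let $w$ be a retiming with
$\xi+\xi'\circ w\le\delta$. For every $\eps>0$ there are retimings $s$ and $s'$, preserving every open
simplex of the respective triangulation, such that $\tilde w=s'\circ w\circ s^{-1}$ satisfies
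$\hat\xi+\hat\xi'\circ\tilde w<\delta+\eps$.
\end{lemma}
\begin{proof}
In barycentric coordinates, define
\[
s_\beta\Big(\sum_v\lambda_v v\Big)=\frac{\sum_v\lambda_v e^{-\beta\xi(v)}\,v}{\sum_v\lambda_v e^{-\beta\xi(v)}},
\]
and define $s'_\beta$ from $\xi'$ in the same way.
The map $s_\beta$ preserves open simplices, has inverse $s_{-\beta}$, and is isotopic to $s_0=\id$.
The number $\hat\xi(s_\beta(u))$ is nonincreasing in $\beta$, since its derivative is minus a variance,
and it tends to $\xi(u)$ as $\beta\to\infty$. So the open sets
\[
\big\{u:\ \hat\xi(s_\beta(u))+\hat\xi'(s'_\beta(w(u)))<\delta+\eps\big\}
\]
increase with $\beta$ and cover $\Omega$. By compactness one of them equals $\Omega$.
For this $\beta$, take $s=s_\beta$ and $s'=s'_\beta$.
\end{proof}

\section{From Diophantine Equations to Mazes}
\label{sec:maze}

\subsection{Matrix Systems}

\begin{definition}[Matrix System]
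A \emph{matrix system} has finitely many unknown $2\times2$ matrices $M_j$, and equations $E_1,\dots,E_m$.
Each equation equates two sums of \emph{terms}. A term is a positive integer constant or an entry
$M_j[\rho,\kappa]$, where $\rho$ is the row and $\kappa$ the column.
No matrix occurs twice in one equation, and every column of every matrix has an entry that occurs in some
equation. A \emph{solution} assigns to each $M_j$ an integer matrix of determinant $1$ so that the equations hold.
It is \emph{standard} if every matrix has the form
\[
M(p,q)=\begin{pmatrix}1&q\\ p&pq+1\end{pmatrix},\qquad p,q\in\{0,1,2,\dots\}.
\]
\end{definition}

\begin{lemma}
\label{lem:system}
There are an undecidable set $H$ of positive integers and matrix systems $\Sys_N$ for $N\geq 1$, identical
except for one constant equal to $N$, with the following property.
If $N\in H$, then $\Sys_N$ has a standard solution. If $N\notin H$, then $\Sys_N$ has no solution.
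\end{lemma}
\begin{proof}
Let $H$ be recursively enumerable and undecidable. By the Davis--Putnam--Robinson--Matiyasevich
theorem~\cite{Mat93}, some integer polynomial equation with parameter $N$ is solvable in nonnegative
integers exactly when $N\in H$.
Replace each unknown by a sum of four squares, move negative monomials to the other side, and give names
to all intermediate results. We obtain a system of equations of the forms
\[
z=1,\qquad z=N,\qquad z=z',\qquad z+z'=z'',\qquad z\cdot z'=z'',
\]
with distinct variables in each equation and with one occurrence of $N$.
It has a nonnegative integer solution if $N\in H$, and no integer solution otherwise.

Represent each variable $z$ by the entry $M_z[2,1]$ of a matrix of its own, and add the equation $M_z[1,2]=1$.
Replace each product $z\cdot z'=z''$ by the following equations in a new matrix $M$:
\[
M[1,1]=1,\qquad M[2,1]=z,\qquad M[1,2]=z',\qquad M[2,2]=z''+1.
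\]
Given these, $\det M=1$ says that $zz'=z''$.
A nonnegative solution of the old system gives the standard solution $M_z=M(z,1)$, $M=M(z,z')$.
\end{proof}

\subsection{The Two Mazes}

\begin{definition}[Mazes and Plays]
A \emph{maze} on a finite connected graph is a compact oriented surface built from disjoint closed discs,
called \emph{rooms}, one for each vertex, and disjoint closed rectangles, called \emph{doors}, one for each
edge. A door is glued to the boundaries of its two rooms along two opposite sides, its \emph{thresholds}.

In a \emph{maze pair} $(\Sigma,\Sigma')$, each door $e$ of either maze has a set $\key(e)$ of rooms of the
other maze, and $\Sigma'$ has a \emph{first} and a \emph{last} room.
A \emph{play} is a pair of simple arcs $\gamma:[0,1]\to\Sigma$ and $\gamma':[0,1]\to\Sigma'$ such that:
\begin{enumerate}
\item $\gamma'$ starts in the first room and ends in the last room;
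\item whenever one of $\gamma(\tau),\gamma'(\tau)$ lies in a door $e$, the other lies in a room of
$\key(e)$ and in no door.
\end{enumerate}
\end{definition}

We think of a play as the motion of two tokens, the first in $\Sigma$ and the second in $\Sigma'$.
A \emph{legal move} takes one token across a door $e$ while the other stays in a room of $\key(e)$.
Since the arcs are PL, the door crossings of a play form a finite sequence of legal moves.
We now build a maze pair from a matrix system with equations $E_1,\dots,E_m$.

\head{The Maze $\Sigma$.}
For each matrix $M_j$, the graph has a vertex $o_j$ and two directed cycles $a_j,b_j$ of length $6$
that meet only in $o_j$. It also has vertices $t_0,\dots,t_m$.
For each equation $E_i$ it has a directed path $\Pi_i$ from $t_{i-1}$ to $t_i$, which takes the terms of
$E_i$ in order, left side first.
For an entry of $M_j$ the path passes through $o_j$. For a constant $k$ it contains a \emph{run} of
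$6k$ edges. One further edge comes before each term, and one after the last.
All edges of $\Pi_i$ are new, as are all its inner vertices other than the $o_j$.

Around the room $o_j$ we place, in this order, the first door of $a_j$, the first door of $b_j$, the last
door of $a_j$, the last door of $b_j$, and a boundary arc $I_j$.
The rooms and doors of $a_j\cup b_j$ then form a torus with one hole, which we call $W_j$.

For each equation $E_i$ containing an entry $M_j[\rho,\kappa]$, draw in $W_j$ a simple proper arc
$\sigma_{ij}$ from $I_j$ to $I_j$. It goes once forward along $a_j$ if $\kappa=1$, and along $b_j$ if $\kappa=2$.
We draw these arcs disjointly, using parallel strands along the cycles and noncrossing chords in $o_j$.
The doors by which $\Pi_i$ enters and leaves $o_j$ are glued to short disjoint subarcs of $I_j$, around
the initial and the final point of $\sigma_{ij}$ respectively.
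All other gluings are arbitrary, subject to orientation.

\head{The Maze $\Sigma'$.}
The graph is a path $c_0,c_1,\dots,c_{m+1}$, called the \emph{spine}, with a triangle
$c_{i,0}c_{i,1}c_{i,2}$ attached at $c_{i,0}=c_i$ for $1\le i\le m$. The second index is taken modulo $3$.
Draw it in the plane with a straight spine and all triangles on one side, and let $\Sigma'$ be the thickened
drawing. The $i$-th triangle becomes an annulus $A_i$. The first room is $c_0$ and the last is $c_{m+1}$.

\head{The Keys.}
Let $Z_i$ consist of $\Pi_i$ and the cycles $a_j,b_j$ of the matrices that occur in $E_i$.
A constant in $E_i$ \emph{marks} its run. An entry $M_j[\rho,\kappa]$ marks $a_j$ if $\rho=1$, and $b_j$ if $\rho=2$.
An edge $e$ of $Z_i$ has weight $\wt_i(e)=1$ if it is marked by a term on the left side of $E_i$,
weight $-1$ if it is marked by a term on the right side, and weight $0$ otherwise.
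Traversing an edge backwards negates its weight.

In $Z_i$, all closed walks and all walks from $t_{i-1}$ to $t_i$ have weight divisible by $6$.
So we can define the \emph{phase} $\ph_i(v)$ of a vertex of $Z_i$ as the weight, modulo $3$, of any walk in $Z_i$
from $t_{i-1}$ to $v$. The phase $\ph_i(e)$ of an edge is that of its tail if $\wt_i(e)\ge0$, and that of its head
otherwise. We set
\begin{align*}
\key(e)&=\{c_{i,\ph_i(e)}:\ Z_i\text{ contains }e\}&&\text{for each door $e$ of }\Sigma,\\
\key(c_{i,k-1}c_{i,k})&=\{v\in Z_i:\ \ph_i(v)=k\}&&\text{for }1\le i\le m,\ k\in\Z/3\Z,\\
\key(c_ic_{i+1})&=\{t_i\}&&\text{for }0\le i\le m.
\end{align*}
The purpose of these keys is to make the second token take one step around $A_i$ for each unit of weight that the first token collects.

\subsection{Plays and Solutions}

\begin{proposition}[From Plays to Solutions]
\label{prop:playsound}
If the maze pair has a play, then the matrix system has a solution.
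\end{proposition}
\begin{proof}
Let $(\gamma,\gamma')$ be a play. For $1\le i\le m$, define a parameter interval $J_i$ as follows. It ends when $\gamma'$ first
touches the door $c_ic_{i+1}$, and it begins at the last earlier moment at which $\gamma'$ is in the door $c_{i-1}c_i$.
Then $\gamma'(J_i)\subseteq A_i$, so the intervals $J_i$ are disjoint.
By the choice of keys, during $J_i$ the arc $\gamma$ goes from room $t_{i-1}$ to room $t_i$ and touches only doors of $Z_i$.

\emph{Step 1: the walk of $\gamma$ during $J_i$ has weight $0$.}
Counting from the start of $J_i$, let $X$ be the weight collected by the first token, and let $Y$ be the net
number of forward steps of the second token around its triangle.
We claim that $X-Y\in\{0,1\}$ after every move. Initially $X=Y=0$. There are two kinds of move.
\begin{itemize}
\item The first token crosses $e$. The values of $X$ before and after lie in $\{\ell,\ell+1\}$ for an integer
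$\ell\equiv\ph_i(e)\pmod 3$, and legality gives $\ell\equiv Y\pmod3$.
The claim before the move gives $|\ell-Y|\le1$. Hence $\ell=Y$, and the claim is preserved.
\item The second token moves. The values of $Y$ before and after are $\ell-1$ and $\ell$, in some order, and
legality gives $\ell\equiv X\pmod3$.
The claim before the move gives $|\ell-X|\le1$. Hence $\ell=X$, and the claim is preserved.
\end{itemize}
At the end of $J_i$ we have $6\mid X$ and $3\mid Y$, so $X=Y$.
Both ends of the simple arc $\gamma'|_{J_i}$ lie on one arc of the outer boundary of $A_i$, within the room $c_i$.
Joining them just outside that arc gives a simple closed plane curve that winds $Y/3$ times around the hole of $A_i$, up to sign.
Thus $|Y|\le3$, and therefore $X=0$.

\emph{Step 2: the winding numbers form matrices of determinant $1$.}
Suppose that $E_i$ contains an entry of $M_j$, in column $\kappa$.
Let $v_{ij}\in\Z^2$ list the net numbers of turns of $\gamma|_{J_i}$ around $a_j$ and around $b_j$.
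The rooms and doors of $Z_i$ outside $W_j$ form two parts, each attached to $W_j$ along one threshold.
Retract each part onto its threshold.
This turns $\gamma|_{J_i}$ into a path $\pi_{ij}$ in $W_j$ that joins the same two thresholds as $\sigma_{ij}$.

Let another equation $E_{i'}$ contain an entry of $M_j$, in column $\kappa'$.
The paths $\pi_{ij}$ and $\pi_{i'j}$ are disjoint. Indeed, $\gamma$ is injective, $J_i\cap J_{i'}=\emptyset$,
and $\gamma$ touches no door of $\Pi_{i'}$ during $J_i$ and no door of $\Pi_i$ during $J_{i'}$.
Fill the hole of $W_j$ with a disc, and close each path by a chord of the disc.
We get two loops on a torus, with homology classes $v_{ij}$ and $v_{i'j}$, that meet only in the disc.
Their algebraic intersection number therefore depends only on the cyclic order of the four thresholds.
It is thus the same as for $\sigma_{ij}$ and $\sigma_{i'j}$.
Since intersection numbers on a torus are determinants,
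\begin{equation}
\label{eq:det}
\det(v_{ij},v_{i'j})=\det(\mathbf e_\kappa,\mathbf e_{\kappa'}),
\end{equation}
where $\mathbf e_1,\mathbf e_2$ are the unit vectors. This also holds trivially for $i=i'$.

Choose equations $E_{i_1}$ and $E_{i_2}$ that use the first and the second column of $M_j$.
Assign to $M_j$ the matrix with columns $v_{i_1j}$ and $v_{i_2j}$. By~\eqref{eq:det}, $\det M_j=1$.
A vector is determined by its determinants with the two columns. So~\eqref{eq:det} also shows that
$v_{ij}$ equals column $\kappa$ of $M_j$ whenever $E_i$ uses that column.

\emph{Step 3: the equations hold.}
During $J_i$, each door of $\Pi_i$ has net crossing number $1$.
Each door of the cycle marked by $M_j[\rho,\kappa]$ has as its net crossing number the $\rho$-th coordinate of
$v_{ij}$, which is $M_j[\rho,\kappa]$.
Hence the weight of the walk is six times the difference of the two sides of $E_i$. By Step~1, $E_i$ holds.
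\end{proof}

An arc \emph{follows} a walk if it meets the doors only in segments running from one threshold to the other,
and these crossings are, in order, the steps of the walk.

\begin{proposition}[From Solutions to Moves]
\label{prop:moves}
If the matrix system has a standard solution, then there is a sequence of legal moves from
$(t_0,c_0)$ to $(t_m,c_{m+1})$ such that:
\begin{enumerate}
\item a simple arc in the interior of $\Sigma$ follows the walk of the first token;
\item a simple proper arc in $\Sigma'$, homotopic with fixed ends to an arc straight along the spine, follows the walk
of the second token.
\end{enumerate}
\end{proposition}
\begin{proof}
With a base point in $I_j$, the fundamental group of $W_j$ is free on $a=a_j$ and $b=b_j$, and the boundary
reads $ab^{-1}a^{-1}b$.
The automorphisms $(a,b)\mapsto(ab,b)$ and $(a,b)\mapsto(a,ab)$ fix this word. By the Dehn--Nielsen
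theorem~\cite{ZVC80}, they are induced by PL homeomorphisms of $W_j$ that fix its boundary; these are the two standard Dehn twists.
If $M_j=M(p,q)$, a product of them induces
\[
a\mapsto ab^p,\qquad b\mapsto(ab^p)^qb .
\]
The letter counts of these two words are the columns of $M_j$.
Apply this homeomorphism to the arcs $\sigma_{ij}$. The images are disjoint simple arcs with the same ends.
After innermost bigons with the midlines of the doors are removed and the crossings are straightened, each
image follows the walk spelled by one of the two words.
Join the images through the rooms and doors of the paths $\Pi_i$.
This gives a simple arc in the interior of $\Sigma$ from $t_0$ to $t_m$, and the first token takes its walk.

The walk crosses every edge forwards. Between $t_{i-1}$ and $t_i$, its steps of weight $1$ therefore all
precede its steps of weight $-1$. Since $E_i$ holds, there are equally many of each, say $L_i$.
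The second token crosses $c_ic_{i+1}$ when the first is in $t_i$.
In $A_i$ it takes a forward step just after each step of weight $1$, and a backward step just before each
step of weight $-1$. All these moves are legal.
In $A_i$ the second token thus takes $L_i$ steps forwards and then $L_i$ steps backwards.
To draw this walk, start with the straight arc, and push a thin finger from it along an inward spiral
through $L_i$ doors of $A_i$.
\end{proof}

\section{From Mazes to Skorokhod Distances}
\label{sec:trace}

Fix $N$, and let $(\Sigma,\Sigma')$ be the maze pair of $\Sys_N$.
The surface $\Sigma'$ does not depend on $N$. We make all choices for $\Sigma'$ first, so that they do not depend on $N$ either.

\subsection{Placing the Mazes in the Cube}

\head{Doors and Plates.}
Number all sets of rooms of $\Sigma'$, and then all doors of $\Sigma'$, by $1,\dots,K$.
A door $e$ of $\Sigma$ receives the number of the set $\key(e)$.
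A room of $\Sigma'$ \emph{holds} the numbers of all sets that contain it.
A room $v$ of $\Sigma$ holds the numbers of all doors $e$ of $\Sigma'$ with $v\in\key(e)$.
In both cases, a room belongs to $\key(e)$, for a door $e$ of the other maze, exactly when it holds the number of $e$.

Prolong each door a little into its two rooms by pairwise disjoint rectangles, called \emph{vestibules}.
For each number $k$ that a room holds, lay a \emph{$k$-plate} across each of its vestibules.
This is a closed rectangle parallel to the threshold, reaching from one side of the vestibule to the other.
The doors and plates of a maze are its \emph{patches}, and we choose them pairwise disjoint. Put
\[
\delta=2K+2,\qquad\eps=1/100,\qquad\Omega=[-4\delta,4\delta]^3,\qquad B=[-\eps,\eps]^3 .
\]
The \emph{height} $h(P)$ of a patch $P$ is $\delta-k$ for a door numbered $k$, and $k$ for a $k$-plate.
Thus $1\le h(P)\le\delta-1$.

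\head{The Strip and the Sheet.}
The \emph{strip} is the rectangle $S=[-3\delta,3\delta]\times[-\eps/2,\eps/2]\times\{0\}$.
Its \emph{ends} are its sides at times $\pm3\delta$. Let $\gamma_0:[0,1]\to S$ parametrize its cross-section at time $0$.
Embed $\Sigma'$ in $S\cap\operatorname{int}B$ so that $\gamma_0$ runs straight along the spine.
We let $\Sigma'$ touch $\partial S$ in just two arcs, around the two endpoints of $\gamma_0$. These arcs lie in the first and the last room,
away from the vestibules.

The \emph{sheet} $T$ is obtained from the square $\Omega\cap\{u_1=0\}$ by adding as many small handles as the genus of $\Sigma$, inside
$B$ and away from $S$. Then $T\cap S$ is the segment $\gamma_0$, and $T$ separates $\{u_1<-\eps\}$ from
$\{u_1>\eps\}$ in $\Omega$.
Embed $\Sigma$ in $T\cap\operatorname{int}B$ with $\gamma_0$ in its interior.
The handles and $\Sigma$ can be placed in any prescribed neighbourhood of $\gamma_0$.

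The \emph{wall} of $T$ is the complement in $T$ of the interior of $\Sigma$, and the wall of $S$ is the
complement in $S$ of the interior of $\Sigma'$. Here, and for plates, interiors are taken relative to $T$ and $S$.
So the walls are closed and miss $\gamma_0$. Define
\[
\xi(u)=\begin{cases}
\delta&\text{on the wall of }T,\\
K+1+k&\text{on the rest of a door of $\Sigma$ numbered }k,\\
K+1-k&\text{in the interior of a $k$-plate of }\Sigma,\\
K+1&\text{elsewhere on }T,\\
0&\text{off }T.
\end{cases}
\]
Define $\xi'$ in the same way from $S$ and $\Sigma'$. Both are step functions.

Call a pair $(u,v)\in T\times S$ \emph{compatible} if $\xi(u)+\xi'(v)\le\delta$, and if also
$h(P)+h(P')\le\delta$ whenever $u$ lies in a patch $P$ of $\Sigma$ and $v$ in a patch $P'$ of $\Sigma'$.
The incompatible pairs form a compact set.

\begin{lemma}
\label{lem:compat}
A pair $(u,v)\in T\times S$ is compatible if and only if the following hold. Neither point lies on its wall; and if one
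lies in a door numbered $k$, then the other lies in the interior of a $k$-plate.
\end{lemma}
\begin{proof}
Let the pair be compatible. Both values are at least $1$, so neither point lies on its wall.
If one point lies in a door numbered $k$, then the other has value at most $K+1-k$. It therefore lies in the interior
of an $\ell$-plate with $\ell\ge k$. The heights give $(\delta-k)+\ell\le\delta$, so $\ell=k$.

Conversely, for a door numbered $k$ and the interior of a $k$-plate, both sums equal $\delta$.
Away from walls and doors, all values and heights are at most $\delta/2$.
\end{proof}

\head{Tails.}
To each patch $P$ of $\Sigma$ we attach a simple arc, its \emph{tail}.
It starts at a wall point of $P$, runs inside $B$ to the face $u_1=\eps$, and continues parallel to the
time axis until time $h(P)$.
The tail of a patch $P'$ of $\Sigma'$ runs in the same way through the face $u_1=-\eps$, until time $-h(P')$.
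We require the tails to be pairwise disjoint, and to meet $\Sigma\cup\Sigma'$ only in their starting points.

To achieve this, choose the tails of $\Sigma'$ first, and place $\Sigma$ so close to $\gamma_0$ that it misses them.
The two mazes have nonempty boundaries and intersect in an arc, so $H_2(\Sigma\cup\Sigma')=0$.
By Alexander duality their union does not separate $B$, and the tails of $\Sigma$ can be chosen by general position.

The \emph{core} $C_P$ of a patch is its union with its tail. It is collapsible.
Let $\eta$ be the step function equal to $h(P)$ on $C_P$ for each patch $P$ of $\Sigma$, and to $0$ elsewhere.
Define $\eta'$ in the same way for $\Sigma'$.

The next proposition is the step that needs three dimensions. It glues the sheet to the strip along the two
arcs of Proposition~\ref{prop:moves}, and creates no other intersections.

\begin{proposition}[Realizing the Moves]
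\label{prop:realize}
If $\Sys_N$ has a standard solution, then there is a retiming $w$, equal to the identity outside $B$, with
$\xi+\xi'\circ w\le\delta$ and $\eta+\eta'\circ w\le\delta$.
\end{proposition}
\begin{proof}
Take the moves and the arcs $\gamma,\gamma'$ of Proposition~\ref{prop:moves}, with $\gamma'$ having the same ends as $\gamma_0$.
Neither arc touches its wall. We first adjust and parametrize them so that $(\gamma(\tau),\gamma'(\tau))$ is always compatible.

We may assume that each door crossing continues straight through the two adjacent vestibules.
Each stay of a token in a room then includes a crossing of a vestibule.
Replace this crossing by a thin simple zigzag that passes back and forth over all plates of the vestibule
more often than there are moves.
For each move, now mark one closed subarc on each arc.
For the moving token, mark its crossing of the door, and let $k$ be the number of that door.
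For the waiting token, mark a short subarc in the interior of a $k$-plate of its current room. Such a plate exists because the move is legal.
Thanks to the zigzags, the marked subarcs can be chosen disjoint, away from the ends, and in the order of the moves.
Parametrize the arcs so that corresponding marked subarcs are traversed simultaneously.
At all other moments neither arc is in a door. By Lemma~\ref{lem:compat}, all pairs $(\gamma(\tau),\gamma'(\tau))$ are compatible.

By (T2), an isotopy of $T$ with compact support in the interior of $\Sigma$ takes $\gamma_0$ to $\gamma$.
Extend it to a thin two-sided collar of $T$, running it back to the identity towards the two faces of the collar.
This gives a retiming $\psi$ with $\psi(T)=T$ and $\psi\circ\gamma_0=\gamma$.
Likewise, apply (T2) to the strip minus its wall, and extend the isotopy by the identity to the plane $u_3=0$. Extending it to a thin collar of this plane gives a retiming $\psi'$ with
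$\psi'(S)=S$ and $\psi'\circ\gamma_0=\gamma'$.
The supports of the two surface isotopies are compact, lie in $\operatorname{int}B$, and miss all tails.
For thin enough collars, $\psi$ and $\psi'$ therefore fix every point that lies on a tail or outside $B$.

Let $w=\psi'\circ\psi^{-1}$. Suppose that $u\in T$ and $w(u)\in S$. Then $\psi^{-1}(u)\in T\cap S$, so
$\psi^{-1}(u)=\gamma_0(\tau)$ for some $\tau$. Hence $(u,w(u))=(\gamma(\tau),\gamma'(\tau))$ is compatible.
For every other $u$, one of $\xi(u)$ and $\xi'(w(u))$ is zero. This proves the first inequality.

For the second, we may assume that $u$ lies in a core of $\Sigma$ and $w(u)$ in a core of $\Sigma'$.
The tails of either maze are fixed by $w$ and miss the cores of the other maze.
So both points lie in patches, and compatibility gives the inequality.
\end{proof}

\subsection{Turning Heights into Times}

The value of a trace will record $\xi$ or $\xi'$. It remains to record the heights, which we do by moving each patch along its tail.

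Choose a triangulation of $\Omega$ that is adapted to $\xi$ and $\eta$, in which each core of $\Sigma$ is a full subcomplex,
and in which all simplices have $L_\infty$-diameter at most $\eps$.
Let $V_P$ be the ball around $C_P$ given by (T3) with $\theta=1-1/(4\delta)$.
These balls are pairwise disjoint because $\theta>1/2$, and
\begin{equation}
\label{eq:ball}
V_P\subseteq[-2\eps,\,h(P)+\eps]\times[-2\eps,2\eps]^2,
\qquad
\hat\eta\ge h(P)-\tfrac14\ \text{ on }V_P .
\end{equation}
The end of the tail is an interior point of $V_P$ at time $h(P)$.
So (T3) gives a PL homeomorphism $g$ of $\Omega$ that preserves each $V_P$, is the identity outside these balls, and satisfies
\[
g(P)\subset\{u_1>h(P)\}\qquad\text{for every patch $P$ of }\Sigma .
\]
With a separate triangulation for $\Sigma'$, we get in the same way balls $V_{P'}$ and a PL homeomorphism $g'$ with
$g'(P')\subset\{u_1<-h(P')\}$. Both $g$ and $g'$ are the identity where $|u_1|\ge\delta$.

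\begin{definition}[The Traces]
Let $x$ be the interpolant of $\xi\circ g^{-1}$, and let $y$ be \emph{minus} the interpolant of $\xi'\circ g'^{-1}$.
Both are taken on adapted triangulations whose simplices have $L_\infty$-diameter at most $\eps$.
\end{definition}

\begin{remark}[Effectivity]
\label{rem:eff}
The surfaces, patches, tails and triangulations can be chosen with rational vertices.
The same holds for $g$ and $g'$. Take a fine triangulation on which the map is affine, and move the vertices and their images to
nearby rational points in the same faces of $\Omega$, so that fixed vertices stay fixed vertices.
The conditions on these objects can be checked from finite rational data, so exhaustive search finds them.
Thus $x$ is a polyhedral trace computable from $N$, and $y$ is a polyhedral trace independent of $N$.
\end{remark}

\subsection{Bounding the Distance}

\begin{proposition}[Upper Bound]
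\label{prop:yes}
If $N\in H$, then there is a retiming $r$ with $\|r-\id\|_{\sup}\le\delta+\frac12$ and $0\le x-y\circ r\le\delta+\frac12$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:system}, we may take $w$ from Proposition~\ref{prop:realize}. It changes each coordinate by at most $2\eps$.
Apply Lemma~\ref{lem:sharp} to $\eta$, $\eta'$ and $w$, with the triangulations that define the balls.
We get a retiming $w_1$ that changes each coordinate by at most $4\eps$ and satisfies $\hat\eta+\hat\eta'\circ w_1<\delta+\eps$.
We still have $\xi+\xi'\circ w_1\le\delta$, because $\xi$ and $\xi'$ are constant on open simplices.
By~\eqref{eq:ball}, and since heights are integers,
\begin{equation}
\label{eq:heights}
u\in V_P\ \text{ and }\ w_1(u)\in V_{P'}\quad\Longrightarrow\quad h(P)+h(P')\le\delta .
\end{equation}

Let $r_1=g'\circ w_1\circ g^{-1}$, which takes $g(u)$ to $g'(w_1(u))$.
On $V_P$, the map $g$ changes the time by at most $h(P)+3\eps$, and each other coordinate by at most $4\eps$.
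Outside the balls it changes nothing. The same holds for $g'$.
So by~\eqref{eq:heights}, and since each height is less than $\delta$, the map $r_1$ changes the time by at most $\delta+10\eps$, and each other coordinate by at most $12\eps$.
Also $\xi\circ g^{-1}+(\xi'\circ g'^{-1})\circ r_1\le\delta$.

Apply Lemma~\ref{lem:sharp} to this last inequality. We get a retiming $r$ with $x-y\circ r<\delta+\eps$, and
$x-y\circ r\ge0$ because $x\ge0\ge y$.
The map $r$ changes the time by at most $\delta+12\eps$, and each other coordinate by at most $14\eps$.
In each of the three norms, $\|r-\id\|_{\sup}\le\delta+40\eps<\delta+\frac12$.
\end{proof}

\begin{proposition}[Lower Bound]
\label{prop:no}
If $N\notin H$, then for every homeomorphism $r$ of $\Omega$ there is a point $u$ with
$|r(u)_1-u_1|\ge\delta+1$ or $x(u)-y(r(u))\ge\delta+1$.
\end{proposition}
\begin{proof}
Suppose that $r$ has no such point, and put $w=g'^{-1}\circ r\circ g$. We show two properties of $w$.
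\begin{enumerate}
\item \emph{Every pair $(u,w(u))\in T\times S$ is compatible.}
We have
\[
\xi(u)+\xi'(w(u))\le x(g(u))-y(r(g(u)))<\delta+1 .
\]
If $u\in P$ and $w(u)\in P'$, then $r$ takes the point $g(u)$, whose time exceeds $h(P)$, to the point $g'(w(u))$,
whose time is less than $-h(P')$. So $h(P)+h(P')<\delta+1$. Both sums are integers, and hence at most $\delta$.
\item \emph{The map $w^{-1}$ takes one end of $S$ into $\{u_1>\eps\}$ and the other into $\{u_1<-\eps\}$.}
If $v_1=3\delta$, then $g'(v)=v$, and $r^{-1}(v)$ has time greater than $2\delta-1>\delta$.
So $g$ fixes $r^{-1}(v)$, and $w^{-1}(v)=r^{-1}(v)$. The other end is symmetric.
\end{enumerate}
Both properties say that the graph of $w$ misses a compact subset of $\Omega\times\Omega$.
They therefore survive small uniform perturbations, and by (T1) we may assume that $w$ is PL.

By the second property, the polyhedron $w(T)\cap S$ separates the ends of $S$.
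By (T4) it contains a simple arc $\gamma'$ joining the long sides of $S$.
Then $\gamma=w^{-1}\circ\gamma'$ is a simple arc in $T$, and all pairs $(\gamma(\tau),\gamma'(\tau))$ are compatible.
By Lemma~\ref{lem:compat} the arcs miss the walls. So they lie in $\Sigma$ and $\Sigma'$, and $\gamma'$, suitably
directed, goes from the first room to the last.
By the same lemma, when one arc is in a door $e$, the other is on a plate with the number of $e$. Such a plate lies in a room of $\key(e)$ and meets no door.
Thus $(\gamma,\gamma')$ is a play. By Proposition~\ref{prop:playsound}, $\Sys_N$ has a solution, which contradicts Lemma~\ref{lem:system}.
\end{proof}

\section{Uncomputability of the Skorokhod Distance}
\label{sec:final}

\begin{theorem}[Three Parameters]
\label{thm:main}
Equip $[0,1]^3$ with the $L_1$, $L_2$ or $L_\infty$ norm, and let $H$ be the undecidable set of Lemma~\ref{lem:system}.
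There are a real-valued polyhedral trace $y$ on $[0,1]^3$, rationals $0<\delta_0<\delta_1$, and an algorithm that produces
from $N\ge1$ a real-valued polyhedral trace $x_N$ such that
\[
\DS(x_N,y)\le\delta_0\quad\text{if }N\in H,\qquad\qquad
\DS(x_N,y)\ge\delta_1\quad\text{if }N\notin H .
\]
Hence $\DS(\cdot,y)$ is neither computable nor approximable within a factor less than $\delta_1/\delta_0$,
and it is undecidable whether $\DS(x,y)\le\delta_0$.
\end{theorem}
\begin{proof}
Take the traces of Section~\ref{sec:trace}, divide the coordinates and the values by $8\delta$, and translate the cube.
Propositions~\ref{prop:yes} and~\ref{prop:no} give the two bounds, with
$\delta_0=(\delta+\frac12)/(8\delta)$ and $\delta_1=(\delta+1)/(8\delta)$.
The number $\delta$ does not depend on $N$, and Remark~\ref{rem:eff} gives the algorithm.
\end{proof}

Changing a trace uniformly by a small amount changes $\DS$ by at most that amount.
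So the theorem also holds, with a slightly smaller gap, for traces that are sampled on a regular grid and interpolated linearly.

\head{Slowly Varying Traces.}
Our traces have very steep slopes. We use these for the constant gap, but they are not needed for uncomputability.

\begin{corollary}
\label{cor:lip}
For every $\Lambda>0$, the distance $\DS$ is not computable on real-valued $\Lambda$-Lipschitz polyhedral traces on $[0,1]^3$.
\end{corollary}
\begin{proof}
We may assume that $\Lambda$ is rational. Given $N$, take $x,y$ from Section~\ref{sec:trace}. Compute a rational
$\lambda\in(0,1)$ such that $\lambda x+(1-\lambda)(\delta+\frac12)$ and $\lambda y$ are $\Lambda$-Lipschitz.
By Propositions~\ref{prop:yes} and~\ref{prop:no}, the distance between these traces is at most $\delta+\frac12$ if $N\in H$,
and at least $\delta+\frac12+\frac\lambda2$ otherwise. Rescaling to the unit cube preserves slopes.
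\end{proof}

\head{The Fr\'echet Distance.}
Proposition~\ref{prop:no} uses only the value and the time. This keeps the dimension low when we pass to the Fr\'echet distance.

\begin{corollary}
\label{cor:fre}
For polyhedral traces on $[0,1]^3$, the distance $\DF$ is not computable, and is not approximable within some factor $c>1$, for
values in $\R^2$ under $L_1$ or $L_\infty$, and for values in $\R^3$ under $L_2$.
\end{corollary}
\begin{proof}
Take $x,y$ from Section~\ref{sec:trace}. Under $L_\infty$, the Fr\'echet distance between $(x(u),u_1)$ and $(y(u),u_1)$ is at
most $\delta+\frac12$ if $N\in H$, and at least $\delta+1$ otherwise.
The planes with the norms $L_1$ and $L_\infty$ are isometric by a rational linear map.

For $L_2$, define
\[
F(u)=\big(36^{x(u)},\,36^{u_1},\,36^{-u_1}\big),\qquad
G(v)=36^{-\delta-1/2}\big(36^{-y(v)},\,36^{-v_1},\,36^{v_1}\big).
\]
If $N\in H$, some retiming $r$ has $\langle F,G\circ r\rangle\le3$ everywhere.
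Otherwise every retiming $r$ has $\langle F,G\circ r\rangle\ge6$ somewhere.
Put $G_R=(3/\|G\|-R)\,G/\|G\|$. As $R\to\infty$,
\[
\|F(u)-G_R(v)\|-R\ \longrightarrow\ \frac{\langle F(u),G(v)\rangle-3}{\|G(v)\|}.
\]
The convergence is uniform in $u$, $v$ and $N$, because $0\le x\le\delta$.
Let $\mu=\min_v 3/\|G(v)\|>0$, and fix an integer $R$ for which the error is less than $\mu/8$.
Replace $F$ and $G_R$ by polyhedral traces within $\mu/16$ of them.
Their Fr\'echet distance is at most $R+\mu/4$ if $N\in H$, and at least $R+3\mu/4$ otherwise.
\end{proof}

\head{More Parameters.}
From dimension four on, the word problem gives a short proof of a stronger statement.

\begin{theorem}[Four or More Parameters]
\label{thm:four}
Let $d\ge4$. For real-valued polyhedral traces on $[0,1]^d$, neither $\DS$ nor $\DF$ is computable, or approximable within any constant factor.
\end{theorem}
\begin{proof}
Some finitely presented group has an unsolvable word problem~\cite{Boo59}, and every finite $2$-complex is homotopy equivalent to a
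compact polyhedron in $\R^4$~\cite{DR93}.
So the open cube contains a compact connected rational polyhedron $Q$ whose fundamental group has an unsolvable word problem.

For a compact polyhedron $C$, let $f_C$ be the interpolant of its indicator function on a fine adapted triangulation.
The open sets $U=\{f_Q>0\}$ and $U_0=\{f_Q>\frac12\}$ both deformation retract to $Q$.
Let $f=\min(1,2f_Q)$. Fix a small cube $B_0\subset U_0$, and the boundary $C_0$ of a triangle such that $f_{C_0}$ is supported in $B_0$.
Given a word, construct a simple closed polygon $C\subset U_0$ in its free homotopy class, with $f_C$ supported in $U_0$. Put
\[
x=f+f_{C_0},\qquad y=f+f_C .
\]

Suppose that $\|x-y\circ r\|_{\sup}<1$ for a retiming $r$. Since $y=2$ on $C$, we have $r^{-1}(C)\subset\{x>1\}\subset B_0$.
Since $x\ge1$ on $B_0$, we have $r(B_0)\subset\{y>0\}=U$.
So $C$ is null-homotopic in $U$, and the word is trivial. For a nontrivial word, both distances are therefore at least $1$.

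Suppose that the word is trivial. Homotopic embedded circles in a PL manifold of dimension at least $4$ are related by an
ambient isotopy with compact support~\cite[Chapter~5]{RS72}. So an isotopy supported in $U_0$ takes $C_0$ to $C$.
For any $k$, the sets $\{f_{C_0}\ge i/k\}$ and $\{f_C\ge i/k\}$ with $0<i<k$ are nested regular neighbourhoods of $C_0$ and $C$.
By uniqueness of regular neighbourhoods~\cite[Chapter~3]{RS72}, we can match them one after another, from the outside inwards.
Since $f=1$ on $U_0$, this gives a retiming $r$, supported in $U_0$, with $\|x-y\circ r\|_{\sup}\le1/k$.
Hence $\DF(x,y)=0$ and $\DS(x,y)\le\operatorname{diam}U_0$.
Shrinking the construction towards the centre of the cube, without changing the values, makes this diameter as small as we like.
\end{proof}

Proposition~\ref{prop:low} and Theorems~\ref{thm:main} and~\ref{thm:four} give the classification.

\begin{corollary}
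The Skorokhod distance between real-valued polyhedral traces on $[0,1]^d$ is computable if and only if $d\le2$.
\end{corollary}

\section{Conclusion}
\label{sec:conc}

With all orientation-preserving homeomorphisms allowed as retimings, the Skorokhod distance between real-valued polyhedral traces takes
polynomial time with one parameter, is computable with two, and is uncomputable with three or more.
A method for testing the conformance of spatial systems with a guaranteed precision must therefore restrict the retimings or the traces.
A bound on the slope of the traces is not enough.

Our proof leaves three questions open for three parameters.
First, the factor that we exclude is a constant very close to $1$. We do not know whether some larger constant factor can be achieved.
Second, our encoding in a single real value relies on the timing component. It does not settle whether $\DF$ is computable for real-valued traces.
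Third, our retimings mix time and space. We do not know whether the distance is computable when each time slice must be mapped to a time slice.

\end{document}
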